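# The Price of Unknown Loss Norms in Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a bounded convex decision set and a norm. Let $V(a_1,\dots,a_T)$ be the minimax regret of a learner who is told in advance that the $t$-th loss vector has norm at most $a_t$. We show that there is always a single scale-free, any-time algorithm whose regret on every loss sequence is at most $(\log T)^{2/3+o(1)}\,V(\|\ell_1\|_*,\dots,\|\ell_T\|_*)$. The factor does not depend on the set, the norm or the dimension. We also show that the exponent $2/3$ cannot be lowered. Both results come from a connection with common subsequences of random words.

## 1 Introduction

In online linear optimization (OLO), a learner picks points $w_1,w_2,\dots$ of a convex set $K$. After each pick it sees a vector $\ell_t$ and pays $\langle \ell_t,w_t\rangle$. Its regret is what it pays beyond the best fixed point of $K$. Good play depends on the norms $a_t=\|\ell_t\|_*$, which are rarely known beforehand.

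Orabona and Pál [11], following AdaGrad [7] and AdaHedge [5], addressed this with *scale-free* algorithms, whose decisions are unaffected by a common rescaling of the losses. Let $D$ be the diameter of $K$, and let $S$ be the supremum over $K$ of a non-negative $1$-strongly convex function. Their AdaFTRL has regret at most $5.3\sqrt S\,\|a\|_2$. They also bounded from below the minimax regret $V(a)$ of a learner who knows the whole sequence $a$:
$$V(a)\ge D\|a\|_2/\sqrt8 .\tag{1}$$
For inner-product norms these bounds match, so knowing the norms is worth only a constant factor. For other norms they left a gap of order $\sqrt S/D$.

A better regularizer cannot close this gap, because neither bound describes $V$. For example, on $[-1,1]^d$ with the maximum norm and $d\ge T$, one has $V(a)=\|a\|_1$, while $D=2$ and $S\ge d/2$. The underlying question is how close one algorithm can come to $V(a)$ for all $a$ simultaneously. That is, we ask for
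$$\mathrm{Price}(T)=\sup_{K,\|\cdot\|}\ \inf_{\text{algorithms}}\ \sup_{\ell_1,\dots,\ell_T}\ \frac{\mathrm{Regret}_T}{V(\|\ell_1\|_*,\dots,\|\ell_T\|_*)} .$$

Earlier work on general geometries uses other benchmarks (Table 1). Mirror descent is optimal up to logarithms when a common bound on the norms is known [15], and up to a constant as $T\to\infty$ [10]. If the regret for unit norms grows like $T^{1/r}$, then martingale bounds in terms of $\|a\|_r$ hold with an extra $\log T$ [12]. Foster, Rakhlin and Sridharan give a general criterion for achievability of adaptive bounds [8], and compete with empirical Rademacher averages in UMD spaces [9]. We know of no published result that determines whether $\mathrm{Price}(T)$ is bounded.

| Result | Geometry | Benchmark | Factor |
|---|---|---|---|
| [11] | inner-product norm | $V(a)$ | $O(1)$ |
| [11] | any | $V(a)$ | $O(\sqrt S/D)$ |
| [15] | symmetric | growth rate of $V(1,\dots,1)$ | $\mathrm{polylog}\,T$ |
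| [10] | symmetric | $V(1,\dots,1)$ as $T\to\infty$ | $O(1)$ |
| **Theorem 1** | any | $V(a)$ | $\le(\log T)^{2/3+o(1)}$ |
| **Theorem 2** | worst case | $V(a)$ | $\ge(\log T)^{2/3-o(1)}$ |

*Table 1. Regret compared with the minimax regret for known norms.*

We prove that
$$\mathrm{Price}(T)=(\log T)^{2/3+o(1)} .$$
Section 3 gives the upper bound, with a scale-free, any-time algorithm. Section 4 gives the lower bound, which holds for all algorithms.

The exponent has a combinatorial source. There are about $L=\log T$ relevant scales, so a sequence of norms is a word on $L$ letters. An uninformed learner can be made to pay at all $L$ scales. An informed learner pays only along common subsequences of its own word and the other possible words. Among three permutations of $L$ letters, two have a common subsequence of length $L^{1/3}$ [2]. We show that $L^{1/3}$ is also the right order here, which gives the ratio $L^{2/3}$.

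## 2 Notation and Preliminaries

Throughout, $K$ is a compact convex subset of a finite-dimensional normed space, with diameter $D>0$, and
$$\mathrm{Regret}_T=\sup_{u\in K}\sum_{t\le T}\langle\ell_t,w_t-u\rangle .$$
The value $V(a)$ is the infimum, over algorithms, of the worst regret on sequences with $\|\ell_t\|_*\le a_t$. Randomization does not help, since an algorithm can play its mean. The function $V$ is positively homogeneous, non-decreasing in each coordinate, and unchanged by inserting zeros. The letters $c,C$ denote positive absolute constants.

Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs. A realization is a *path*, and its indices are *steps*. A process is *predictable* if its $s$-th term depends only on $\epsilon_{<s}$. Step $s$ is *available* if $\epsilon_s=1$, and we write $a^+_s=a_s\mathbf 1[\epsilon_s=1]$. Vectors $x_s$ always satisfy $\|x_s\|_*\le1$. A sequence of sets is *increasing* if all elements of each set precede all elements of the later ones.

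The next three lemmas are proved in Appendix A. The first is the usual minimax and symmetrization argument; compare [8].

**Lemma 1 (Duality).** Let $\mathcal N\subset[0,\infty)^T$ be bounded and closed under decreasing coordinates. Let $R$ be the supremum of
$$\mathbf E\sup_{u\in K}\sum_s a_s\epsilon_s\langle x_s,u\rangle\tag{2}$$
over predictable $a_s\ge0$ and $x_s$ with $a^+\in\mathcal N$ on every path. For each $R'>2R$, some algorithm has regret at most $R'$ whenever the sequence of norms lies in $\mathcal N$.

**Lemma 2 (Simulation).** Let $\alpha$ be a deterministic sequence of norms and $(\mathcal H_s)$ a filtration. Let $\xi_s\in[-2,2]$ be $\mathcal H_{s+1}$-measurable with $\mathbf E[\xi_s|\mathcal H_s]=0$. Let $x_s$, $b_s$ and increasing sets $I_s$ be $\mathcal H_s$-measurable, with $b_s^2\le\sum_{t\in I_s}\alpha_t^2$. Then
$$\mathbf E\sup_{u\in K}\sum_s b_s\xi_s\langle x_s,u\rangle\le3V(\alpha).$$

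Suppose that $0\in K$ and $D=1$. Let $d_k$ be the sequential fat-shattering dimension at scale $2^{-k}$. This is the largest length of predictable processes $x_s$ and $m_s\in\mathbb R$ such that, on every path, some $u\in K$ has $\epsilon_s(\langle x_s,u\rangle-m_s)\ge2^{-k-1}$ for all $s$. We have $1\le d_1\le d_2\le\dots<\infty$. Put $D_k=2^{-k}\sqrt{d_k}$.

**Lemma 3 (Covers).**

1. (From [13].) For predictable $x_1,\dots,x_T$ there is a set of at most $(2eT2^k)^{d_k}$ predictable real processes with the following property. For each $u\in K$ and each path, one of them is within $2^{-k}$ of $\langle x_s,u\rangle$ at all steps.
2. If $V(\alpha)\le1$, then $\sum_t\min\{2^{-k}\alpha_t,\ D_k^2\alpha_t^2\}\le48$.

We also use two standard facts. First, if $W$ takes at most $N$ values, then Pinsker's inequality and the chain rule give
$$\mathbf E\sum_s\mathbf E[\epsilon_s|\epsilon_{<s},W]^2\le2\ln N.\tag{3}$$
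Second, by Vitali's lemma, a finite family of axis-parallel squares has a subfamily with disjoint $9$-fold dilates whose total area is at least $c$ times the area of the union. In particular, translating each square by its own diagonal changes the area of the union by at most a constant factor.

## 3 A Scale-Free Algorithm for Every Geometry

**Theorem 1 (Regret Bound).** For each $\eta>0$ there is a constant $C_\eta$ with the following property. For every $K$ and every norm, some deterministic scale-free algorithm satisfies, for all $T$ and all losses,
$$\mathrm{Regret}_T\le C_\eta(\log 2T)^{2/3+\eta}\,V(\|\ell_1\|_*,\dots,\|\ell_T\|_*).$$

The theorem follows from a martingale inequality.

**Proposition 1.** If $a_s,x_s$ are predictable and $V(a^+)\le1$ on every path, then (2) is at most $C_\eta(\log2T)^{2/3+\eta}$.

*Proof of Theorem 1.* Fix a horizon $T$. By (1), Lemma 1 and Proposition 1, some base algorithm has regret at most $R_T=O((\log 2T)^{2/3+\eta})$ whenever $V(a)\le1$.

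Keep a budget $\Lambda$, initially $0$, and play a fixed point while $\Lambda=0$. If $V(a_1,\dots,a_t)>\Lambda$ after round $t$, set $\Lambda=2V(a_1,\dots,a_t)$ and start a new copy of the base algorithm. Feed it the subsequent losses divided by $\Lambda$. This rule is scale-free.

A round that causes a restart costs at most $Da_t$, which by (1) is at most $\sqrt2$ times the new budget. The other rounds played with budget $\Lambda$ cost at most $R_T\Lambda$. The budgets sum to at most $4V(a)$. To remove the horizon, restart everything at the times $2^{2^k}$. The resulting bounds form a geometric series. ∎

The rest of this section proves Proposition 1. By Lemma 2, an adversary confined to the norms of one path can replay steps of an independent path along a common subsequence. The hypothesis therefore suggests that common subsequences are light. A volume argument for three paths then bounds the sum of the *cubes* of the contributions of the scales.

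The obstacle is that a good common subsequence depends on future signs. Section 3.2 shows that coarse decisions may look ahead, and Section 3.4 makes the fine decisions online.

### 3.1 Types of Steps

Translate and rescale so that $0\in K$ and $D=1$. Fix an integer $H>\max\{3,4/\eta\}$, and assume that $n=\lceil\log_2T\rceil$ is large in terms of $H$. Let $A\in[n^{16},2n^{16})$ be a power of two, and put
$$q=\lceil n^{1/H}\rceil,\qquad Q=2^{\lceil(\log_2n)^5\rceil},\qquad P=Q^2 .$$
*Negligible* means smaller than every fixed power of $1/n$.

By (1), $a_s\le3$ and $\mathbf E\sum a_s^2\le16$. Discard the steps with $a_s<1/T$, which changes (2) by at most $1$. Define
$$g(\alpha)^2=\max_{1\le k\le n}\min\{2^{-k}/\alpha,\ D_k^2\},\qquad\psi(\alpha)=\alpha^2g(\alpha)^2 .$$
The function $g$ is continuous and non-increasing, with limit $0$. The function $g^2\psi=(\alpha g^2)^2$ is non-decreasing and at most $1$. Moreover,
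$$D_k>g(\alpha)\ \Longrightarrow\ 2^{-k}\le g(\alpha)\sqrt{\psi(\alpha)}.\tag{4}$$
The *type* of step $s$ is the power of two $g_s$ with $g_s\le g(a_s)<2g_s$. There are at most $n$ types. The *length* of the step is $c_s=g_s^2a_s^2\le2$.

By Lemma 3, the available steps have total length at most $48n$. The process $\exp\sum c_s(\frac14-\mathbf 1[\epsilon_s=1])$ is a supermartingale. So the total length of all steps exceeds $Z=196n$ with probability at most $1/T$. Stopping before this happens changes (2) by at most $3$, and we may assume $\sum c_s\le Z$.

Let $U$ be a maximizer in (2). Differences of successive covers from Lemma 3 give
$$\Big|\langle x_s,U\rangle-\sum_{k=1}^n\delta^k_s\Big|\le1/T.$$
Here $\delta^k$ is one of at most $e^{Cnd_k}$ predictable processes bounded by $3\cdot2^{-k}$. Which one it is depends on the whole path.

Suppose $\sigma(\epsilon_{<s})\subset\mathcal G_s\subset\sigma(\epsilon_{<s},W)$, where $W$ takes at most $N$ values. Then for each type $g$ and each $k$,
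$$\mathbf E\sum_{s:\,g_s=g}\mathbf E[\epsilon_s\delta^k_s|\mathcal G_s]^2\le C(4^{-k}\ln N+ng^2).\tag{5}$$
Indeed, if $D_k\le2g$, adjoin the identity of $\delta^k$ to $W$ and use (3). Otherwise (4) gives $|\delta_s^k|\le12g\sqrt{c_s}$.

We first dispose of the low types. Let $\gamma_s=\mathbf E[\epsilon_s\langle x_s,U\rangle|\epsilon_{<s}]$, so that (2) equals $\mathbf E\sum a_s\gamma_s$.

**Lemma 4 (One Ratio).** For each $\chi>0$, the steps with $\chi<|\gamma_s|/a_s\le2\chi$ contribute at most $84$ to $\mathbf E\sum a_s|\gamma_s|$.

*Proof.* Consider only these steps, with weights $m_s=\chi a_s^2\le3$. Let $m$ be the least number such that, on some path $\omega'$, the available steps of weight at most $m$ weigh at least $18$ in total. Put $m=\infty$ if there is none. The steps of weight below $m$ have expected total weight at most $36$.

Condition on any initial part of the path. Give each subsequent step with $m_s\ge m$ the next few of the above steps of $\omega'$, of total weight in $[m_s,2m_s)$. Stop when the weight served reaches $6$; the supply suffices. Lemma 2, with $b_s=a_s\,\mathrm{sgn}\,\gamma_s$, bounds the expected weight served by $3$. So it reaches $6$ with probability at most $1/2$. Repeating from that point, the steps with $m_s\ge m$ have expected total weight at most $6$. Finally, $a_s|\gamma_s|\le2m_s$. ∎

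By (5), the steps with $g_s<P$ have $\mathbf E\sum\gamma_s^2\le Cn^3P^2$. Among them, those with $|\gamma_s|>P^3a_s$ therefore contribute at most $1$, and those with $|\gamma_s|\le a_s$ contribute at most $16$. By Lemma 4, the low types contribute $O(\log P)$ in total.

Split the other types into $3\log_2P$ classes, within each of which distinct types differ by a factor of at least $P^3$. Fix one class and discard all other steps. Number the types that occur as $j=1,\dots,L$ in increasing order, where $L\le n$.

If type $j$ has value $g$, choose $\alpha$ with $g(\alpha)=g/P$, and round $\psi(\alpha)$ up to a power of two $\lambda_j\le1$. Put $\lambda_{L+1}=2^{-3n}$, and define
$$\rho_s=\sum_{k:\,D_k>g_s/P}\delta_s^k,\qquad y_s=\epsilon_s\rho_s/g_s .$$
Monotonicity of $g^2\psi$ and (4) show that steps of type $j$ satisfy
$$P^2\lambda_{j+1}\le c_s\le\lambda_j/P^2,\qquad|y_s|\le6\sqrt{\lambda_j}/P.\tag{6}$$

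Let $\xi_s,b_s$ be as in Lemma 2, for a filtration with $\mathcal H_s\supset\sigma(\epsilon_{<s})$, and suppose $\sum b_s^2\le Z$. Then
$$\mathbf E\Big|\sum_s b_s\xi_s(\langle x_s,U\rangle-\rho_s)/g_s\Big|\ \text{ is negligible.}\tag{7}$$
This holds because, by Azuma's inequality and a union bound, each type and each omitted $k$ contribute at most $C\sqrt{nZ}/P$. Taking $b_s=\sqrt{c_s}$ and $\xi_s=\epsilon_s$, we see that it remains to bound
$$\mathcal M=\mathbf E\sum_s\sqrt{c_s}\,y_s .$$
We place step $s$ at the predictable *position* $z_s=\sum_{s'<s}c_{s'}$.

### 3.2 Looking Ahead

A *tile* of generation $i\le L$ is a rectangle $I\times J\subset[-1,Z)^2$, marked with $i$ and with one of at most $T$ labels. Its sides are half-open, have length at most $\lambda_i$, and have endpoints that are multiples of $\lambda_i/Q$. It *starts* at $\min J$. There are $e^{O(n)}$ tiles.

A *chain* is a sequence of rectangles, each below and to the left of the next. A *plan* assigns a chain of tiles to each path, and may depend on the whole path.

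*Advice* is a list of plans. Given advice, let $\mathcal G^i_s$ be generated by:

- the signs $\epsilon_{<s}$;
- the bits saying which plans are empty;
- for each plan, its tiles of generation at most $i$ that start at or before $z_s$.

These $\sigma$-algebras increase in both indices. For a step of type at least $i$, put $\gamma_s^i=\mathbf E[y_s|\mathcal G_s^i]$.

A *menu* consists of a fixed path $\omega'$ and a rule for every tile. The rule for a tile $I\times J$ of generation $i$ concerns the steps $s$ of type at least $i$ with $z_s\in J$. It gives each of them a set $I_s$ of available steps of $\omega'$, of the same type as $s$ and with positions in $I$. These sets must be increasing and $\mathcal G^i_s$-measurable. The *stake* at $s$ is
$$b_s=\mathrm{sgn}(\gamma_s^i)\Big(\sum_{t\in I_s}c_t(\omega')\Big)^{1/2},$$
and the *score* of the tile is $\sum_sb_s\gamma_s^i$. Let $\Sigma$ be the largest total score of a chain, chosen with knowledge of the whole path.

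The next proof is an energy-increment argument, in the spirit of [16].

**Lemma 5 (Lookahead).** There is advice for which every menu satisfies $\mathbf E(\Sigma-3)_+\le n^{-21}$. Moreover, for $i\le j$,
$$\mathbf E\sum_{s\text{ of type }j}(\gamma_s^i)^2\le Cn^3,\qquad\mathbf E\sum_s\mathbf E[\epsilon_s|\mathcal G_s^i]^2\le2Q^2/\lambda_j.\tag{8}$$

*Proof.* A chain has at most $(Z+1)Q/\lambda_j$ tiles of generation at most $j$. If the advice has at most $n^{49}$ plans, all these tiles and the emptiness bits together take at most $\exp(Q^2/\lambda_j)$ values. Then (3), (4) and (5) give (8). In particular, the energy $\sum_i\mathbf E\sum_s(\gamma_s^i)^2$ is at most $Cn^5$.

Start with no plans. While some menu violates the claim, add the following plan. On the event $F=\{\Sigma>3\}$ it is the best chain, found by dynamic programming with fixed tie-breaking. Off $F$ it is empty. We show that each addition increases the energy by at least $cn^{-43}$, so the process stops before there are $n^{49}$ plans.

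*What a plan reveals.* In the best chain, the predecessors of a tile are determined by that tile and by the scores of the tiles below it. Induction along the list of plans gives the following for $z\le z_s$. The signs $\epsilon_{<s}$, the emptiness bits, and the last tile of each plan to start by $z$ determine all tiles that start by $z$.

Let $b_s,I_s$ be the stakes and sets of the new plan, taken to be zero and empty outside its tiles. Let $\mathcal H_s$ be generated by $\epsilon_{<s}$, $F$, the new tiles that start by $z_s$, and $(b_{s'},I_{s'})_{s'\le s}$. Put $\beta_s=\mathbf E[\epsilon_s|\mathcal H_s]$.

The *record* of a new tile $I\times J$ of generation $i$ lists:

- the tile itself and the emptiness bits;
- the last tile of each old plan to start by $\min J$;
- the tiles of generation at most $i$ of each old plan that start in $J$.

There are at most $\exp(n^{O(1)}Q)$ possible records. If $z_s\in J$, then the record and $\epsilon_{<s}$ determine the atom of $\mathcal H_s$, and hence $\beta_s$.

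Fix $j$, and let $\sum'$ run over the steps of type $j$ in new tiles of generation at most $j$. For each record $W$, define a predictable process $\beta^W$ as follows. If some path extending $\epsilon_{<s}$ has $s$ in $\sum'$ with record $W$, let $\beta_s^W$ be the value of $\beta_s$ on that path. Otherwise let $\beta^W_s=0$. For every $W$,
$$\mathbf E\exp\sum_s\big(\epsilon_s\beta_s^W-(\beta_s^W)^2/2\big)\le1 .$$
Bounding the sum over each tile by the maximum over all records gives
$$\tfrac12\mathbf E\sum\nolimits'\beta_s^2=\mathbf E\sum\nolimits'(\epsilon_s\beta_s-\beta_s^2/2)\le n^{O(1)}Q^2/\lambda_j .$$
Since $\sum b_s^2\le Z$ and $P=Q^2$, Cauchy–Schwarz and (6) show that $\mathbf E\sum|b_s\beta_sy_s|$ is negligible.

*The increment.* Apply Lemma 2 conditionally on $F$, with $\alpha=a^+(\omega')$, stakes $b_s/g_s$ and $\xi_s=\epsilon_s-\beta_s$. Together with (7), this gives
$$\mathbf E\sum b_sy_s\le3\Pr(F)+n^{-21}/2 .$$
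The expected score of the new plan, in contrast, exceeds $3\Pr(F)+n^{-21}$.

Let $b_s^i$ be the stake placed by tiles of generation $i$, and let $\tilde\gamma^i_s$ refer to the enlarged advice. Then $\mathbf E\,b_s^iy_s=\mathbf E\,b_s^i\tilde\gamma_s^i$. Therefore
$$\sum_i\mathbf E\sum_sb_s^i(\gamma_s^i-\tilde\gamma_s^i)\ge n^{-21}/2 .$$
By Cauchy–Schwarz and Pythagoras' theorem, the energy grows by at least $n^{-42}/(4Z)$. ∎

We fix this advice from now on.

### 3.3 Masses and Densities

For $l=0,\dots,H$, divide the types into consecutive *blocks* of depth $l$, each of size $q^{H-l}$ except possibly the last. Blocks of depth $H$ are *leaves*. For a step $s$, write $\mathcal G_{s,l}=\mathcal G^i_s$ and $\gamma_{s,l}=\gamma_s^i$, where $i$ is the first type of its block of depth $l$. Define, with $0/0=0$,
$$\phi_{s,0}=\frac{|\gamma_{s,0}|}{\sqrt{c_s}},\qquad\phi_{s,l+1}=\phi_{s,l}\,\frac{|\gamma_{s,l+1}|}{\mathbf E\big[|\gamma_{s,l+1}|\,\big|\,\mathcal G_{s,l}\big]} .$$
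This is a martingale in $l$, and Jensen's inequality gives $\phi_{s,l}\le|\gamma_{s,l}|/\sqrt{c_s}$.

Give step $s$ the weight $c_s\phi_{s,H}$. The expected total weight is at least $\mathcal M$. For each $l$, the following steps carry expected weight $O(1)$:

- those with $\phi_{s,l}<1/n$, because $\sum c_s\le Z$;
- those with $\phi_{s,l}>n^5$, by (8);
- the remaining ones with $\Pr(\epsilon_s=1|\mathcal G_{s,l})<1/4$, by (6) and (8).

For powers of two $\theta_0,\dots,\theta_H\in[1/(2n),n^5]$, define the events
$$G_{s,l}=\{\theta_l\le\phi_{s,l}<2\theta_l\}\cap\{\Pr(\epsilon_s=1|\mathcal G_{s,l})\ge1/4\}.$$
We define measures on $[0,Z)$ whose atoms sit at the positions of the available steps of type $j$. In $\mu_{j,l}$, step $s$ has mass $\theta_lc_s\mathbf 1[G_{s,l}]$. In $\nu_j$, it has mass $c_s\phi_{s,H}\prod_l\mathbf 1[G_{s,l}]$. Let $v_j$ be the expected total mass of $\nu_j$. By the pigeonhole principle, we can choose the $\theta_l$ so that
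$$\mathcal M\le(C\log n)^{H+1}\Big(1+\sum_jv_j\Big).\tag{9}$$
The definitions give $\nu_j\le2\mu_{j,H}$ and, for a step $s$ of type $j$,
$$\mathbf E[\nu_j\{z_s\}|\mathcal G_{s,l}]\le8\,\mathbf E[\mu_{j,l}\{z_s\}|\mathcal G_{s,l}].\tag{10}$$
On intervals of length at least $\lambda_j/Q$, all these measures have density at most $4n^5$.

Let $\pi_\lambda(z)=\nu_j(I)/\lambda$, where $I$ is the dyadic interval of length $\lambda$ containing $z$. Given a power of two $\bar\lambda_j$, put
$$p_j(z)=\min\{\pi_\lambda(z-\lambda):\ \lambda\text{ a power of two},\ \bar\lambda_j/A\le\lambda\le\bar\lambda_j\}.$$
We set $p_j=0$ on the first $\bar\lambda_j$ of each dyadic interval of length $\lambda_j$.

**Lemma 6 (Regular Scale).** There is $\bar\lambda_j\in[A\lambda_j/Q,\ \lambda_j/A^2]$ with $\mathbf E\int_0^Zp_j\ge v_j/4-1/n$.

*Proof.* Assume $v_j\ge1/n$. View $\pi_\lambda/v_j$ as a probability density of the pair (path, $z$). Its relative entropy to the uniform density lies in $[0,C\log n]$. The increase of this entropy from a coarser length to a finer one is the relative entropy between the two densities.

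Consider the lengths $\lambda_j/A,\lambda_j/A^3,\dots$ Among the first $O(\log^3n)$ of them, Pinsker's inequality gives two consecutive ones, $A\bar\lambda_j$ and $\bar\lambda_j/A$, whose functions $\pi$ differ by at most $v_j/(16\log_2A)$ in $L^1$. Every intermediate $\pi_\lambda$ is then this close to $\pi=\pi_{A\bar\lambda_j}$.

Remove the first $\bar\lambda_j$ of each dyadic interval of length $A\bar\lambda_j$. Also remove the points where $\pi_\lambda(z-\lambda)<\pi(z)/2$ for some admissible $\lambda$. Under $\pi$, these two sets have mass at most $v_j/A+v_j/4$. On the rest, $p_j\ge\pi/2$. ∎

### 3.4 Matching Inside a Tile

A *rate* is a power of two in $[n^{-20},n^6]$. A label consists of a block $B$, a rate $r$, and an integer $h$ with $|h|\le\log_2A$. Fix a label, let $l$ be the depth of $B$, and take two paths, marked by superscripts $1$ and $2$.

A *hit* of type $j\in B$ is a product $I\times J$ of dyadic intervals such that $|I|=2^h|J|$, both lengths lie in $[\lambda_{j+1},\bar\lambda_j]$, and
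$$\mu^1_{j,l}(I)\,\mu^2_{j,l}(J)\ge r^2|I||J| .\tag{11}$$
The size of a hit determines its type.

The rules below use independent random seeds. The *value* of a tile is the sum of two scores, averaged over the seeds. One is its score on path 2 when $\omega'$ is path 1. The other is the score of the transposed tile when the paths exchange roles. The exponentially distributed thresholds in the proof follow an idea of [1].

**Lemma 7 (Online Matching).** There are rules with the following property. Let $R$ be a tile with label $(B,r,h)$, generation $\min B$, and aspect ratio within a factor $2$ of $2^h$. If the hits inside $R$ cover a fraction $\varphi\ge1/n$ of it, then its value is at least $c\,r\varphi\sqrt{|R|}/\log n$.

*Proof.* Rescale the axes, preserving area, so that hits are squares. Let $\Delta$ be the longer side of $R$.

*Jobs.* A job is a dyadic square $I\times J\subset R$, of a size allowed for some type $j\in B$, with $X=\mu^1_{j,l}(I)>0$. Put $Y=r^2|J|^2/X$. Let $\alpha$ be a median of the masses of the atoms of $\mu^1_{j,l}$ in $I$, weighted by mass.

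The *suppliers* of the job are the atoms in $I$ of mass at most $\alpha$. Its *clients* are the steps of path 2 of type $j$, available or not, with $z_s\in J$, with $G_{s,l}$, and with mass $\theta_lc_s\ge\alpha Y/X$. Measure suppliers in units of $X/2$ and clients in units of $Y/2$. Then the suppliers total at least $1$, and none of them is larger than any client. The job is *full* if the clients total at least $1$.

Consider a hit whose second side has mass $Y'\ge Y$ and median $\beta$. If $\alpha/X\le\beta/Y'$, the hit is a full job. Otherwise its transpose is a full job with the roles exchanged. So we may assume that full jobs cover area at least $\varphi|R|/2$.

To serve a client of size $m$, give it the next suppliers until their total $m'$ reaches $m$ or they run out. Then $m'\le2m$. Since $|\gamma_{s,l}|\ge\theta_l\sqrt{c_s}$, this scores at least $\frac12\sqrt{XYmm'}\ge r|J|m'/3$.

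*The rule.* Choose a uniform residue modulo $5$ and a uniform offset $\zeta$. A job is *eligible* if the index of $J$ has that residue and
$$\min I-\zeta-\min J\in[3|J|,4|J|).$$
The offset ranges over an interval of length $6\Delta$ containing all values for which this can hold. The *footprint* of the job is $[\min J,\min J+5|J|)$. It contains both $J$ and $I-\zeta$. Distinct eligible jobs of the same size have disjoint footprints.

Let $M=\lceil3\log_2n\rceil$. Each eligible job independently draws a threshold $e\in\{1,\dots,M\}$ with $\Pr(e\le k)=2^{k-M}$. It *triggers* at the first client with which the clients so far total at least $e/M$. It serves that client and its later ones, for as long as no larger job with an overlapping footprint has triggered. These decisions are $\mathcal G_{s,l}$-measurable, and no step is served twice.

The assigned sets are increasing. Suppose that $s<s'$ are served by different jobs $I\times J$ and $I'\times J'$. If the footprints are disjoint, then $I$ precedes $I'$. Otherwise $|J|\le|J'|/2$, and
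$$\sup I-\zeta\le\sup J+4|J|\le\sup J'+2|J'|\le\min I'-\zeta .$$

*The score.* A job is *top* if it triggers and no larger job with an overlapping footprint ever does. Passing repeatedly to a larger overlapping triggered job leads to a top job, and sizes at least double on the way. So the triggered footprints cover length at most $15\sum_{\rm top}|J|$.

A full job triggers whenever it is eligible. For a given job, the points $(z+\zeta,z)$ with $z\in J$ and $\zeta$ admissible form a set of area $|J|^2$ inside its $9$-fold dilate. Vitali's lemma now gives $\mathbf E\sum_{\rm top}|J|\ge c\varphi\Delta$.

Suppose a job triggers with probability $p$. Then with probability at least $p/2-2^{-M}$, it triggers with clients totalling at least $1/M$ still to be served. This event is independent of the other thresholds. When it occurs for a top job, that job scores at least $r|J|/(3M)$. The eligible jobs have $\sum|J|=O(n\Delta)$, so the expected score is at least
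$$\frac r{3M}\big(c\varphi\Delta-O(2^{-M}n\Delta)\big).\qquad∎$$

Now take three independent paths and an independent uniform point $\tau\in[0,Z)^3$. For each path $e\in\{1,2,3\}$, take the dyadic interval of length $\lambda_i$ containing $\tau_e$. Stop that path's filtration $(\mathcal G^i_s)_s$ at the first step not to the left of this interval, or at $T+1$ if there is none. Let $\mathcal A_i$ be generated by the three intervals and the three stopped $\sigma$-algebras.

Then $(\mathcal A_i)$ is a filtration. Write $p^e_j$ for $p_j(\tau_e)$ on path $e$. It is $\mathcal A_{j+1}$-measurable.

The *shadow* of a rectangle is its translate by its own diagonal, upwards and to the right. Let $\Omega$ be the union of the shadows of all hits for the given label.

**Lemma 8 (Shadows).** Let $f_{12}=\sum_{j\in B}p_j^1p_j^2$. Then
$$\mathbf E\big[f_{12}\,\mathbf 1[(\tau_1,\tau_2)\notin\Omega]\ \big|\ \mathcal A_{\min B}\big]\le Cr^2\log n .$$

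*Proof.* Condition on $\mathcal A_{\min B}$, and work inside the square that it specifies. Fix $j\in B$, and write $\mu=\mu^1_{j,l}\otimes\mu^2_{j,l}$ and $\nu=\nu_j^1\otimes\nu_j^2$.

A dyadic square $\Gamma$ of side $\lambda_j$ either lies in a shadow of an earlier type or misses all such shadows. In the second case call it *free*. Whether it is free is determined by the atoms that precede it on the two paths.

Let $W$ range over the dyadic rectangles with aspect ratio $2^h$ and longer side $\bar\lambda_j$ that lie in $\Gamma$ together with their shadows. By the definition of $p_j$,
$$\int_{\Gamma\setminus\Omega}p_j^1p_j^2\le\mathbf 1[\Gamma\text{ free}]\sum_W\mathbf 1[W\text{ is not a hit}]\,\nu(W).$$
Call a pair of steps in $W$ *early* if the part of $W$ strictly below and to the left of it has $\mu$-mass less than $r^2|W|$. If $W$ is not a hit, all its pairs are early.

For a pair $(s,s')$, both earliness and the freeness of $\Gamma$ are $\mathcal G^1_{s,l}\otimes\mathcal G^2_{s',l}$-measurable. Here the superscripts mark the paths. By independence and (10), the expectation of the right side is therefore at most $64$ times that of
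$$\mathbf 1[\Gamma\text{ free}]\sum_W\mu(\text{early pairs of }W).$$

Use cumulative masses as coordinates. The early pairs then lie under a hyperbola, apart from two strips whose width is the largest atom. By (6), these strips have mass at most $r^2|W|$. Since $\mu(W)\le n^{O(1)}r^2|W|$, we get
$$\mu(\text{early pairs of }W)\le C\log n\cdot\min\{\mu(W),\ r^2|W|\}.$$

This minimum is at most $4r^2$ times the area covered by hits of type $j$ inside $W$. That is clear if $W$ is a hit. Otherwise, by (6), every atom of $\mu$ in $W$ lies in a hit of the smallest allowed size. Each maximal hit inside $W$ has density at most $4r^2$, because its parent fails (11).

The shadows of all these hits lie in $\Gamma$, and by Vitali's lemma they cover a comparable area. So type $j$ contributes at most $Cr^2\log n$ times the expected area that is shadowed by type $j$ and by no earlier type. These regions are disjoint for different $j$. ∎

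### 3.5 Proof of Proposition 1

For a bounded measurable set $E\subset\mathbb R^2$, let $\mathcal L(E)$ be the supremum of $\int\mathbf 1_E\sqrt{dx\,dy}$ over increasing polygonal curves. This functional is familiar from the study of increasing subsequences [6]. The first part of the next lemma is a continuous version of the three-permutation bound [2]. Both parts are proved in Appendix B.

**Lemma 9 (Planar Facts).**

1. The set of $z\in\mathbb R^3$ with $(z_1,z_2)\in E_{12}$, $(z_2,z_3)\in E_{23}$ and $(z_3,z_1)\in E_{31}$ has volume at most $4\mathcal L(E_{12})\mathcal L(E_{23})\mathcal L(E_{31})$.
2. Fix a set $E$ and a rectangle $R$. Call $z\in E$ *sparse* if $E$ covers less than a fraction $\varphi$ of the translate of $R$ with upper right corner $z$. Sparse points cover at most a fraction $C\sqrt\varphi$ of $R$.

For a pair of paths, call a point of $[0,Z)^2$ *$r$-rich* if some power of two $\lambda\in[2^{-3n},1]$ has the following property. Every rectangle $R$ with that upper right corner, longer side $\lambda$ and shorter side at least $\lambda/A$ contains a tile of value at least $r\sqrt{|R|}$.

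Let $r_{12}$ be the largest rate for which $(\tau_1,\tau_2)$ is rich, or $0$ if there is none. Define $r_{23}$ and $r_{31}$ likewise, and put $\mathcal R=r_{12}r_{23}r_{31}$.

**Step 1: Rich points are few.** Let $\bar\Sigma_{12}$ and $\bar\Sigma_{21}$ be the seed averages of $\Sigma$ for the two assignments of roles. Take an increasing curve, extended indefinitely backwards. Start at its last $r$-rich point, or arbitrarily near it. Go back until the bounding box $R$ of the traversed piece has longer side $\lambda$. Then repeat on the rest of the curve.

The boxes form a chain, and their longer sides total at most $2Z+2$. By Cauchy–Schwarz, each piece contributes at most $\sqrt{|R|}$ to the integral. This is at most $\lambda/\sqrt A$ when the box is too thin for richness to apply. Hence
$$r\,\mathcal L(\{r\text{-rich points}\})\le\bar\Sigma_{12}+\bar\Sigma_{21}+r(2Z+2)/\sqrt A\le\bar\Sigma_{12}+\bar\Sigma_{21}+1 .$$
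By Lemma 5, all six averages are at most $4$, except with probability $6n^{-21}$. On the exceptional event we use $\mathcal R\le n^{18}$. Summing Lemma 9(1) over all triples of rates gives
$$Z^3\,\mathbf E\mathcal R\le C\log^3n.\tag{12}$$

**Step 2: Reduction to conditional quantiles.** Put $\Pi_j=p_j^1p_j^2p_j^3$, $\Pi_B=\sum_{j\in B}\Pi_j$, $\Pi=\sum_j\Pi_j$ and $\delta=1/(4qH)$. For a leaf, let $\Phi_B=\Pi_B$. For any other block, let $\Phi_B$ be the least $\sigma\ge0$ with $\Pr(\Pi_B>\sigma|\mathcal A_{\min B})\le\delta$. Let $\Phi=\max_B\Phi_B$.

We use the good-$\lambda$ method [4]. Fix $\sigma>0$, put $t=(qH+1)\sigma$, and stop at the first $i$ with $\sum_{j<i}\Pi_j>t$. The types from $i$ onwards form a union of at most $qH$ blocks. If $\Pi>2t$ and $\Phi\le\sigma$, then one of these blocks has $\Pi_B>\sigma\ge\Phi_B$. Thus
$$\Pr(\Pi>2t)\le\Pr(\Phi>\sigma)+\tfrac14\Pr(\Pi>t).$$
Integrating over $t$ gives
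$$\mathbf E\Pi\le4(qH+1)\,\mathbf E\Phi.\tag{13}$$

**Step 3: Large quantiles give rich points.** Let $\sigma\ge n^{-3}$.

Suppose first that a leaf has $\Pi_j\ge\sigma$. Take $\lambda=2\bar\lambda_j$ in the definition of richness. By the definition of $p_j$ and the bound $\nu_j\le2\mu_{j,H}$, each rectangle in question contains a hit of at least $1/16$ of its area, with rate at least $\frac14\sqrt{p_j^1p_j^2}$. This hit is itself a tile. Applying Lemma 7 to all three pairs gives $\mathcal R\ge c\sigma/\log^3n$.

Now let $B$ be another block with $\Phi_B\ge\sigma$, and condition on $\mathcal A_i$, where $i=\min B$. With probability at least $\delta$ we have $\Pi_B\ge\sigma$. In that case Cauchy–Schwarz gives $f_{12}f_{23}f_{31}\ge\sigma^2$, and each factor lies in $[n^{-29},16n^{11}]$.

Put $G=C\log^3n/\delta$ and $\varphi=(c\delta/\log^2n)^2$. Apply Lemma 8 with Markov's inequality, and apply Lemma 9(2). A union bound shows that, except with probability $\delta/2$, the following hold for all $r$ and $h$, and likewise for the other two pairs of paths.

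- If $f_{12}\ge Gr^2$, then $(\tau_1,\tau_2)\in\Omega$.
- If $(\tau_1,\tau_2)\in\Omega$, then $\Omega$ covers at least a fraction $\varphi$ of the rectangle with that upper right corner, aspect ratio $2^h$ and longer side $\lambda_i$.

Round this rectangle inwards to a tile. Hits have sides at most $\lambda_i/A^2$, so the boundary affects only a fraction $O(1/A)$ of the area. By Vitali's lemma, the hits inside the tile cover at least a fraction $c\varphi\ge1/n$ of it.

Every rectangle in the definition of richness with $\lambda=\lambda_i$ contains one of these rectangles with at least half its area. So Lemma 7 gives $r_{12}\ge c\varphi\sqrt{f_{12}/G}/\log n$. The product of the three such bounds loses $q^{15/2}$ times a power of $H\log n$. Hence $\mathcal R\ge q^{-8}\sigma$ with conditional probability at least $\delta/2$.

Stop at the first $i$ at which such a block starts. Together with the case of leaves, this gives
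$$\Pr(\mathcal R\ge q^{-8}\sigma)\ge\tfrac\delta4\Pr(\Phi\ge\sigma),\qquad\text{so}\qquad\mathbf E\Phi\le n^{-3}+4q^8\,\mathbf E\mathcal R/\delta.\tag{14}$$

**Conclusion.** By independence and (12)–(14),
$$\sum_j\Big(\mathbf E\int_0^Zp_j\Big)^3=Z^3\,\mathbf E\Pi\le q^{11}.$$
Lemma 6 and Hölder's inequality give $\sum_jv_j\le4n^{2/3}q^{11/3}+4$. Insert this in (9), sum over the $3\log_2P$ classes, and add the low types. For large $n$ the total is at most $n^{2/3}q^4$. Since $4/H<\eta$, the proposition follows. ∎

## 4 Lower Bound

**Theorem 2 (Lower Bound).** For each $\eta>0$ and all sufficiently large $T$, there are a polytope $K$, equipped with the maximum norm, and a finite set of loss sequences with the following property. Every algorithm, randomized or not, satisfies
$$\mathbf E\,\mathrm{Regret}_T\ge(\log T)^{2/3-\eta}\,V(\|\ell_1\|_*,\dots,\|\ell_T\|_*)>0$$
on one of these sequences. This remains true if the algorithm knows the multiset of norms and is told each norm just before its round.

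### 4.1 Words with Short Common Subsequences

In this section, a *chain* is a set of pairs of positions that is totally ordered coordinatewise. For words $w,w'$, let $\mathrm{ch}(w,w')$ be the largest size of a chain of pairs $(i,i')$ with $w_i=w'_{i'}$. If no letter repeats within a word, this is the length of a longest common subsequence.

We start from a construction of Bukh and Zhou [3]. For an odd prime $p$, consider the $p^2$ planes $\{i^2x+iy+z=b\}$ in $\mathbb F_p^3$. Divide each plane into lines according to the value of $u=2ix+y\in\{0,\dots,p-1\}$. A *listing* of the plane writes these lines in increasing order of $u$, with any order inside each line.

Listings of distinct planes have $\mathrm{ch}\le2$. Indeed, the planes are disjoint if $i=i'$. Otherwise, on their intersection, $u+u'$ is constant modulo $p$ and $u$ determines the point. Along a common subsequence the integer $u+u'\in[0,2p-2]$ strictly increases, so it takes at most two values.

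**Lemma 10 (Random Permutations).** For each $m$ there is a distribution on permutations of $m$ letters under which two independent samples have $\mathbf E\,\mathrm{ch}\le Cm^{1/3}$.

*Proof.* By Bertrand's postulate and deletion of letters, we may assume $m=p^3$. Choose $i$ uniformly. List its $p$ planes in uniformly random order, using independent uniform orders inside the lines.

If $i\ne i'$, a chain meets fewer than $2p$ pairs of planes, so $\mathrm{ch}\le4p$. The case $i=i'$ has probability $1/p$. Two uniform permutations of $p$ letters have $\Pr(\mathrm{ch}\ge k)\le\binom pk/k!$. So, except with probability $O(p^{-3})$, the two orders of the planes and the two orders of each line all have $\mathrm{ch}\le4\sqrt p$. The full permutations then have $\mathrm{ch}\le16p^2$. ∎

**Lemma 11 (Codewords).** Fix $\kappa>1/3$ and an integer $b$. For all large $q$ there is a list of $q^b$ words on $q$ letters with the following properties. Every letter occurs the same number $r\le q^2$ of times in every word. Words with distinct indices have $\mathrm{ch}\le q^\kappa r$.

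*Proof.* For $\kappa=1$, take copies of one permutation. Suppose the statement holds for some $\kappa$ and all $b$. Choose a prime $p$ with $q\le p^3\le8q$, and take $q^b$ such words, with multiplicity $r$, whose letters are the $p^2$ planes.

For each word and each plane, choose a listing whose orders inside the lines are independent samples from Lemma 10. For two listings of the same plane, $\mathrm{ch}$ is a sum of $p$ independent variables in $[0,p]$, with total mean $O(p^{4/3})$. By Chernoff's bound, it is at most $Cp^{4/3}$ except with probability $e^{-cp^{1/3}}$. So we can fix listings for which this bound always holds.

Substitute the listings for the planes. Each point now occurs $pr$ times. A chain meets at most $2p^2r$ pairs of occurrences of planes. At most $p^{2\kappa}r$ of these are pairs of equal planes. Hence
$$\mathrm{ch}\le(4p+Cp^{2\kappa+1/3})\cdot pr .$$
Also $pr\le p^5\le q^2$. After deleting surplus letters, the statement holds for every exponent above $2\kappa/3+1/9$. Iterating this map from $\kappa=1$ approaches $1/3$. ∎

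### 4.2 The Decision Set

Fix $\kappa>1/3$ and an integer $H$, and let $q$ be large. Put $L=q^H$ and $\Lambda=L^8$. Take $L^9$ codewords from Lemma 11, and note that $r^H\le L^2$. Arrange the *levels* $1,\dots,L$ as the leaves of a $q$-ary tree of depth $H$, whose nodes $B$ are intervals of levels.

We divide time recursively. For an inner node $B$, put $N_B=r^{\mathrm{depth}(B)}\Lambda^{2\min B-1}$. Let $m_B=1$ at the root, and let $m_{B'}=rN_B$ for each child $B'$ of $B$. There will be $m_B$ intervals of time called *$B$-segments*.

- For an inner node, a $B$-segment consists of $N_B/m_B$ occurrences of codewords. Each letter stands for a segment of the corresponding child.
- For a leaf $j$, a segment consists of $n_j/m_j\ge\Lambda$ rounds, where $n_j=r^H\Lambda^{2j}$. Each round draws a fresh uniform sign.

These ratios are integers. Level $j$ has exactly $n_j$ rounds, so $T=\sum_jn_j$ satisfies $\log T=\Theta(L\log L)$.

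Codewords are chosen as in a random tree code [14]. The index of the $k$-th codeword at $B$ is a function $h_B$ of its *input*. The input consists of $k$ and, for each level below $\min B$, the string of signs drawn so far at that level. Thus the level of a round is determined by the earlier signs.

Given two paths, a pair of occurrences at $B$, one on each path, is *equal* if they have the same codeword index. It is *shared* if they have the same input.

**Lemma 12 (Few Coincidences).** The functions $h_B$ can be chosen so that, for any two paths and any $B$, every chain of equal but unshared pairs has size less than $E_B=N_B/L$.

*Proof.* Choose the functions independently and uniformly, and condition on those of the proper ancestors of $B$. The inputs at $B$ are then determined by the signs at levels below $\min B$. There are at most $2L^2N_B/\Lambda$ such signs. So there are at most $2^{4E_B/L^5}$ pairs of input sequences.

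Fix one pair. There are at most $(2eL)^{2E_B}$ chains of size $E_B$. A chain of unshared pairs of this size involves at least $E_B/2$ distinct inputs, each paired with a different input. It therefore imposes at least $E_B/4$ independent equalities. These hold with probability at most $L^{-9E_B/4}$. Since $E_B\ge L^7$, a union bound over chains, input sequences and nodes is less than $1$. ∎

The coordinates of our space are the pairs $(h,i)$. Here $h$ is a history of signs after which a leaf segment starts, and $i$ is a round within that segment. Put $\gamma_j=L^{-4j}$ and $\alpha_j=1/(n_j\gamma_j)$. For a path $\omega$ and a coordinate of level $j$, define
$$u_\omega(h,i)=\begin{cases}\gamma_j\,\omega_{|h|+i}&\text{if $h$ is a prefix of $\omega$,}\\0&\text{otherwise.}\end{cases}$$
Let $K$ be the convex hull of the points $u_\omega$.

In round $i$ of the segment following $h$, the loss is $-\alpha_j\omega_{|h|+i}e_{(h,i)}$. It has norm $\alpha_j$. For a uniform path, every algorithm has expected loss $0$, while $u_\omega$ has loss $-L$. Hence every algorithm has expected regret at least $L$ on some path. The multiset of norms is fixed and each norm is predictable, so the extra information in Theorem 2 does not help.

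### 4.3 Proof of the Lower Bound

Fix a path $\omega'$, with norm sequence $a$. We show that
$$V(a)\le CHq\,(2q^\kappa)^H.\tag{15}$$
Every point of the $\ell_1$ unit ball is an average of signed coordinate vectors. By Lemma 1 and Jensen's inequality, it therefore suffices to bound
$$\mathbf E\max_\omega\sum_ta_t\sigma_t\,u_\omega(h_t,i_t),$$
where the $\sigma_t$ are uniform signs and the coordinates $(h_t,i_t)$ are predictable.

**Different levels.** Consider the rounds of level $j$ in $\omega'$ whose coordinates have level $j'$. If $j'>j$, they contribute at most $\gamma_{j'}/\gamma_j\le L^{-4}$. If $j'<j$, use that $u_\omega$ has $n_{j'}$ nonzero coordinates of level $j'$. Cauchy–Schwarz bounds the expected contribution by $\alpha_j\gamma_{j'}\sqrt{n_jn_{j'}}\le L^{-4}$. So we may keep only the rounds with $j=j'$, each of which contributes at most $1/n_j$.

**Known signs.** Given $\omega$, call a leaf segment *stale* if its signs equal those of the segment of $\omega'$ with the same level and the same index within that level. A round $t$ contributes only if $h_t$ is a prefix of $\omega$. Call it *known* if this segment is stale, or if an earlier $h_{t'}$ is a longer prefix of $\omega$.

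The known rounds with a given $h_t=h$ are all rounds with this $h$ from some time $t_0$ onwards. The signs of their segment can be read from $\omega'$, or from some $h_{t'}$ with $t'<t_0$. Each of the $O(T^2)$ choices of $t_0$ and of this source defines a martingale.

Let $k_h$ be the number of retained rounds with $h_t=h$. By Azuma's inequality, with probability at least $1-1/T$, all these sums of signs are at most $C\sqrt{k_h\log T}$. Each path has $m_j$ segments of level $j$. So the known rounds of that level contribute at most
$$C\sqrt{m_jn_j\log T}/n_j\le C\sqrt{\log T/\Lambda}.$$
Their total expected contribution is $O(1)$.

**The remaining rounds.** Along these rounds, the prefixes $h_t$ never get shorter. They therefore define a chain of pairs of leaf segments, one of $\omega'$ and one of $\omega$, with the same level $j$. The segment of $\omega$ is not stale. Each pair contributes at most its *weight* $1/m_j$. We bound the total weight for every $\omega$.

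A pair of leaf segments lies in a pair of codeword occurrences at each of its ancestors. Take a pair of $B$-segments, and consider the leaf pairs inside it whose codeword pairs at $B$ and below are all unequal. Their total weight is at most
$$(2q^\kappa)^{\mathrm{height}(B)}/m_B .$$
This follows by induction. The chain meets at most $2N_B/m_B$ codeword pairs, and at most $q^\kappa r$ pairs of child segments in each unequal one.

Put $X=(2q^\kappa)^H$. The leaf pairs with no equal ancestor pair weigh at most $X$. Charge every other leaf pair to its deepest equal ancestor pair. An equal pair at $B$ contains at most $2qr$ pairs of child segments of the chain, so it is charged at most $2qX/N_B$. There are at most $L$ inner nodes. By Lemma 12, the unshared equal pairs are charged at most $2qX$ in total.

For the shared pairs, let $j^*(t)$ be the least level at which the signs drawn by $\omega$ up to time $t$ are not a prefix of the signs of $\omega'$ at that level. Put $j^*(t)=\infty$ if there is no such level. This function is non-increasing.

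Suppose a leaf pair is charged to a shared pair at $B$. At the end of its segment in $\omega$, sharing gives $j^*\ge\min B$, and non-staleness gives $j^*\le\max B$. For the nodes $B$ of a given depth, the sets $\{t:j^*(t)\in B\}$ are disjoint intervals. Counted with multiplicity, they meet at most $\Lambda+L$ of the $\Lambda$ root codewords.

Each root codeword contains $N_B/\Lambda$ occurrences at $B$, and each occurrence belongs to at most one shared pair. So the shared pairs of one depth are charged at most $2qX(\Lambda+L)/\Lambda\le4qX$. This proves (15).

The ratio of regret to $V(a)$ is thus at least $L^{1-\kappa-1/H}/(CH2^H)$. Given a large horizon $T$, take the largest $q$ for which the construction fits, and pad with zero losses. Then $L\ge c\log T/\log\log T$. Choosing $\kappa+1/H<1/3+\eta$ proves Theorem 2. ∎

## 5 Dependence on the Geometry

Lemma 4 also gives a bound that is independent of $T$. Normalize $D=1$. Strong convexity along the martingale $\mathbf E[U|\epsilon_{\le s}]$ gives $\mathbf E\sum\gamma_s^2\le2S$. So the steps with $|\gamma_s|>Sa_s$ contribute at most $2$ to (2), and only $O(\log(2+S))$ ratios remain.

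Thus, for each horizon, a scale-free algorithm has regret $O(\log(2+S/D^2))\,V(a)$. This replaces the gap in [11] by its logarithm. By John's theorem, the factor is $O(\log 2d)$ in dimension $d$.

Three limitations remain. Our algorithms come from a minimax theorem and are not claimed to be efficient. The polytope of Theorem 2 has dimension exponential in the number of nonzero losses. Finally, we have not determined the $o(1)$ term in the exponent.

## A Proofs for Preliminaries

*Proof of Lemma 1.* Round each loss to a nearby point of a finite net, without increasing its norm. This changes the regret by an arbitrarily small amount. By the minimax theorem, the value of the rounded game is at most
$$\mathbf E\sup_u\sum_t\langle\mathbf E[\ell_t|\ell_{<t}]-\ell_t,\ u\rangle$$
for some distribution on admissible sequences.

At each node of a complete binary tree, draw two independent losses from the conditional law given the losses leading to that node. Put the longer one, $\ell^+$, on the edge $+1$, and the other, $\ell^-$, on the edge $-1$. A uniform path reads a sequence with the original law, and the unused losses are conditionally independent copies.

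By Jensen's inequality, the value is at most $\mathbf E\sup_u\sum\epsilon_s\langle\ell_s^--\ell_s^+,u\rangle$ for some fixed tree. Write $a_s=\|\ell_s^+\|_*$ and $\ell_s^--\ell_s^+=2a_sx_s$. On each path, $a^+$ is dominated by the norms of an admissible sequence. ∎

*Proof of Lemma 2.* Given the whole process, draw signs $(\sigma_t)_{t\in I_s}$, independently for different $s$, with density
$$1+\tfrac12\xi_s\,\mathrm{sgn}\sum_{t\in I_s}\alpha_t\sigma_t$$
relative to the uniform law. Given $\mathcal H_s$ and the earlier groups of signs, they are uniform.

Let $\kappa_s$ be the mean of $|\sum_{I_s}\alpha_t\sigma_t|$ under the uniform law. Khinchin's inequality gives $\sqrt2\kappa_s\ge|b_s|$. For $t\in I_s$ with $b_s\ne0$, play $\ell_t=-b_s\alpha_t\sigma_tx_s/(\sqrt2\kappa_s)$. Play zero in the other rounds.

Then $\|\ell_t\|_*\le\alpha_t$, and every learner has expected loss zero. Given the original process, $-\sum\ell_t$ has mean $\sum b_s\xi_sx_s/\sqrt8$. Jensen's inequality completes the proof. ∎

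*Proof of Lemma 3(2).* Apply Lemma 2 to a shattered process. It shows that at most $d_k$ increasing sets $I$ always satisfy $\sum_I\|\alpha_I\|_2\le6\cdot2^k$.

Cut $\alpha$ greedily into groups, closing a group when its Euclidean norm reaches $7\cdot2^k/d_k$. There are at most $d_k$ groups, including an unfinished last one. The last entry of a group $I$ contributes at most $2^{-k}\|\alpha_I\|_2$ to the sum in the lemma. Its other entries contribute at most $7\cdot2^{-k}\|\alpha_I\|_2$. The total is at most $48$. ∎

## B Proof of the Planar Facts

*Part 1.* We may assume that all three sets have positive area. For each set $E$, let $F(z)\in[0,\mathcal L(E)]$ be the supremum of the integral over increasing curves ending at $z$. For $v$ with non-negative coordinates,
$$F(z+v)-F(z)\ge\sqrt{v_1v_2}\int_0^1\mathbf 1_E(z+tv)\,dt .$$
Convolve $F$ and $\mathbf 1_E$ with a Gaussian, obtaining $\tilde F$ and $e>0$. Then $v_1\partial_1\tilde F+v_2\partial_2\tilde F\ge e\sqrt{v_1v_2}$. So both partial derivatives are positive, and their product is at least $e^2/4$.

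Consider the map
$$z\mapsto\big(\tilde F_{12}(z_1,z_2),\ \tilde F_{23}(z_2,z_3),\ \tilde F_{31}(z_3,z_1)\big).$$
It is injective, because every nonzero vector of $\mathbb R^3$ has two coordinates that have the same weak sign and are not both zero. With $\partial_i=\partial/\partial z_i$, its Jacobian determinant is
$$\partial_1\tilde F_{12}\,\partial_2\tilde F_{23}\,\partial_3\tilde F_{31}+\partial_2\tilde F_{12}\,\partial_3\tilde F_{23}\,\partial_1\tilde F_{31}\ \ge\ \tfrac14e_{12}e_{23}e_{31},$$
by the inequality of arithmetic and geometric means. The image has volume at most $\mathcal L(E_{12})\mathcal L(E_{23})\mathcal L(E_{31})$. Integrate, let the variance of the Gaussian tend to zero, and apply Fatou's lemma.

*Part 2.* Divide $R$ into a $k\times k$ grid, where $k=\lceil\varphi^{-1/2}\rceil$. On each increasing diagonal, pick a sparse point in the last cell that contains one. All earlier cells of that diagonal lie in the translate of $R$ with this upper right corner. So the sparse points on the diagonal cover at most a fraction $\varphi+k^{-2}$ of $R$. There are fewer than $2k$ diagonals. ∎
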